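\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}

\title{The Fano Plane and the Optimal Circuits\\ for $2\times2$ Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two $2\times2$ matrices can be multiplied with seven products in several inequivalent ways. Spiizer recently classified the division-free circuits that do so with seven product gates of fan-in two, over an algebraically closed field of characteristic $0$. They never nest products, and they fall into four classes. His proof is a long case analysis. It relies on theorems of Winograd and de Groote and on computer calculations.

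We give a short proof of the whole classification, over every algebraically closed field of characteristic other than $2$. Our tool is restriction to the pairs of rank-one matrices with product zero. Except for Strassen's algorithm, it identifies the products, taken modulo the outputs, with four, five or six points of the Fano plane. These three configurations are the three remaining classes. The absence of nesting then follows from the classification itself. The proof needs no computer, and it reproves the theorems of Winograd and de Groote over these fields.

We also shorten the proof of Spiizer's threshold theorem for product gates of unbounded fan-in, under his hypotheses on the outputs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic measure of an algebraic algorithm is how often it multiplies two quantities that both depend on the input. For $2\times2$ matrices, Strassen brought this number down to seven \cite{Str69}, and Winograd proved that commuting entries allow no further saving \cite{Win71}. Once the minimum is known, one can ask for all the algorithms that attain it.

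If every product multiplies a linear form in $A$ by a linear form in $B$, the algorithm is \emph{bilinear}, and de Groote showed that it is Strassen's \cite{dG78}. A general circuit may mix the two inputs inside a factor, add constants, and feed one product into another. Spiizer determined all division-free circuits with seven binary products \cite[Theorem~1.6]{Spi26}. This paper gives a simpler proof of his theorem.

\subsection{Motivation}

Spiizer's answer is a short list: Strassen's algorithm, an isolated algorithm $\mathcal M$, the algorithms of Waksman type, and a family $R_I$. The proof fills the twenty-one subsections of Appendix~G of \cite{Spi26}. It sorts the algorithms by the dimensions spanned by their terms in $A$ alone and in $B$ alone. Each combination of dimensions has its own argument, and much of the work goes into cases that turn out to be empty. Nesting is excluded class by class, in three of the four classes by computing the rank of a linear system with $84$ unknowns. We look for one reason behind the list, and for an argument against nesting that can be checked by hand.

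\subsection{Previous work}

The only earlier proof that we know is in \cite{Spi26}. Both theorems below, and the algorithms $\mathcal M$ and $R_I$, are Spiizer's. We quote none of his lemmas, but we reuse several of his ideas. He views the products as points of a projective plane and describes two products at one point (Section~G.3). He arranges the eight variables in a $4\times2$ matrix, and evaluates on matrices of rank one in his case of four points (Section~G.5). He detects nesting in degree three, and notes that the Waksman-type products are bilinear after regrouping the variables (Section~G.20). What we add is the study of the common zeros of the restricted products, the labeling by the Fano plane, and the deduction of the statement on nesting from the classification.

The Waksman-type algorithms go back to \cite{Win68,Wak70}. Our lower bound uses Pan's substitution method \cite{Pan66}. The symmetric form in which we meet Strassen's algorithm is known; see \cite{CILO16,GM17,IL17}. Nets of quadrics in $\Pj^3$ with many reducible members have been studied in algebraic geometry. Prendergast-Smith classifies the extremal ones, among them a net that exists only in characteristic $2$ \cite{PS08}. We prove directly the little that we need about such nets. Restricting to the zero set of one factor, as we do for the threshold theorem, is a standard step for depth-$3$ circuits \cite{SW01}.

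\subsection{Our results}

\paragraph{$2\times2$ matrix multiplication.}
Let $\K$ be algebraically closed of characteristic other than $2$. An \emph{algorithm} is a list of seven products of linear forms in the entries of $A,B\in\K^{2\times2}$ whose span contains the entries of $AB$. Two algorithms are \emph{equivalent} if they differ by rescaling and reordering the products, by substitutions $(A,B)\mapsto(G_1AG_2,G_2^{-1}BG_3)$ with invertible $G_j$, and by the transposition $(A,B)\mapsto(B^T,A^T)$. The \emph{pure part} of a product $P$ is the pair $(P(A,0),P(0,B))$. Let $p$ be the dimension of the span of the seven pure parts. Let $p_A$ and $p_B$ be the dimensions spanned by their first and by their second components.

\begin{theorem}[$2\times2$ matrix multiplication]\label{thm:main}
Suppose that a division-free circuit over $\K$ computes $AB$ with exactly seven product gates $q_i=u_iw_i$, all of fan-in two. Let $\ell_i,m_i$ be the linear parts of $u_i,w_i$.
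\begin{enumerate}
\item[(a)] \textup{Classification.} The products $\ell_im_i$ form an algorithm. Up to equivalence it belongs to exactly one of four classes.
\begin{enumerate}
\item[(i)] Strassen's algorithm. Here $p=0$.
\item[(ii)] The algorithm $\mathcal M$, with $(p,p_A,p_B)=(2,1,1)$:
\begin{gather*}
a_{11}b_{12},\qquad a_{12}b_{22},\qquad (a_{11}+b_{22}-b_{21})b_{11},\qquad (b_{22}-b_{21})(a_{12}+b_{11}),\\
(a_{21}+b_{22})(a_{12}-a_{22}),\qquad a_{21}(a_{12}-a_{22}+b_{12}),\\
(a_{21}+b_{22}-b_{21})(a_{12}-a_{22}+b_{11}).
\end{gather*}
\item[(iii)] The Waksman-type algorithms, with $p=3$ and $p_A,p_B\ge2$. Every product is
\[
(x^TAe_1+e_2^TBy)(x^TAe_2+e_1^TBy)
\]
for some nonzero $x,y\in\K^2$, so its bilinear part is $x^TABy$. The pure parts occupy four points of a projective plane. Three of these carry two products each, given by $(x,y)$ and $(x,-y)$.
\item[(iv)] The algorithms $R_I$ for $I\neq0$, with $(p,p_A,p_B)=(3,2,1)$:
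\begin{gather*}
a_{11}(a_{12}+b_{11}+b_{12}),\quad a_{12}(a_{11}-b_{21}-b_{22}),\quad (a_{11}-b_{22})(a_{12}+b_{11}),\\
a_{21}(a_{22}+b_{11}+Ib_{12}),\quad a_{22}(a_{21}-b_{21}-Ib_{22}),\quad (a_{21}-Ib_{22})(a_{22}+b_{11}),
\end{gather*}
and $b_{11}b_{22}$. Here $R_I$ is equivalent to $R_J$ exactly when $J\in\{I,I^{-1}\}$.
\end{enumerate}
\item[(b)] \textup{No nesting.} There are constants $c_i,c_i'$ with $u_i=c_i+\ell_i$ and $w_i=c_i'+m_i$. If $AB=\sum_i\Lambda_i\ell_im_i$, then the outputs are $\sum_i\Lambda_i(q_i-q_i^{[\le1]})$, where $q_i^{[\le1]}$ is the part of $q_i$ of degree at most one. If $p=0$, each product gate multiplies an affine function of $A$ by an affine function of $B$.
\end{enumerate}
(Proved in Propositions~\ref{prop:fano}, \ref{prop:four}, \ref{prop:five}, \ref{prop:six} and~\ref{prop:onesided} and in Appendix~\ref{sec:nest}.)
\end{theorem}

In characteristic $0$ this is \cite[Theorem~1.6]{Spi26}. Besides the existence of Strassen's algorithm, the one outside result we quote is the description of the linear maps that preserve the $2\times2$ determinant.

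\paragraph{Unbounded fan-in.}
For a quadratic map $\phi$, let $C_2(\phi)$ be the least number of products of two linear forms whose span contains its coordinates. Let $C_\infty(\phi)$ be the least number of product gates, of arbitrary fan-in, in a division-free circuit for $\phi$.

\begin{theorem}[The threshold]\label{thm:threshold}
Let $\phi$ be a quadratic map over a field of characteristic other than $2$, and let its coordinates span a space $W$ of dimension $K$. Suppose that $W$ contains a form of rank at least $4$ and no nonzero product of two linear forms. Then $C_\infty(\phi)\ge\min\{C_2(\phi),K+2\}$. (Proved in Appendix~\ref{sec:spare}.)
\end{theorem}

Over the reals this is \cite[Corollary~E.14]{Spi26}. We do not revisit Theorems~1.1 to~1.5 of that paper, which concern other problems.

\section{Overview of the proofs}

We describe the main steps here. Appendices~\ref{sec:prelim} to~\ref{sec:spare} contain all details.

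\subsection{Restriction to rank one}

The seven products span a space of dimension $7$, and the outputs a subspace of dimension $4$. Modulo the outputs, the products become points of a projective plane. A point carries at most two products and a line at most four (Lemma~\ref{lem:plane}). Let $d$ be the number of distinct points.

Now put $A=x\,(s,t)$ and $B=(t,-s)^Ty^T$, with $x,y\in\K^2$. Then $AB=0$. Over the field $\K(s,t)$, each product becomes a pair of planes in the space $\Pj^3$ of $(x,y)$. Any three products at non-collinear points have the same common zeros as all seven.

The key observation is that the zero set of a list of products is a union of linear spaces, while the variety $AB=0$ contains few linear spaces. As a result, the common zeros in $\Pj^3$ contain no line unless $p_A=0$ or $p_B=0$ (Lemma~\ref{lem:key}). Three pairs of planes then meet in eight points, indexed by $\{\pm1\}^3$. Every product divides the eight points between its two planes, and this division is a nontrivial character of $\{\pm1\}^3$. The seven nontrivial characters form the Fano plane. So the $d$ points are a subset of it, with the same collinear triples (Proposition~\ref{prop:fano}).

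\subsection{The classification}

The full Fano plane needs characteristic $2$. For each of $d=4,5,6$ there is one configuration, and a short calculation recovers the products from it. If $p_A=0$ or $p_B=0$, the same restriction leads to Strassen's algorithm. Table~\ref{tab:cases} shows all cases of the proof.

\begin{table}[h]
\centering
\caption{The four cases. Each gives one class.}\label{tab:cases}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Case & Configuration & Outcome & Proof\\
\midrule
$p_Ap_B\neq0$, $d=4$ & no three points collinear & Waksman type & Prop.~\ref{prop:four}\\
$p_Ap_B\neq0$, $d=5$ & two lines through a point & $R_I$ & Prop.~\ref{prop:five}\\
$p_Ap_B\neq0$, $d=6$ & complete quadrilateral & $\mathcal M$ & Prop.~\ref{prop:six}\\
$p_Ap_B=0$ & four points, no three collinear & Strassen & Prop.~\ref{prop:onesided}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Nesting and unbounded fan-in}

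Every algorithm on the list is bilinear for some division of the variables into two groups of four. If a circuit nested products, its terms of degree three would give a second algorithm, with the same first product, that is not bilinear for this division. The classification leaves no room for it (Lemma~\ref{lem:rigid}).

For Theorem~\ref{thm:threshold} we follow Spiizer until all gates are products of $D\ge3$ affine functions with a common leading form. He continues with Newton's identities. We restrict to one hyperplane, and see that the leading form has at most three distinct linear factors.

\section{Discussion and open problems}

The variety $AB=0$ has three components: $A=0$, $B=0$, and the pairs of rank at most one. The pure parts are the restrictions of the products to the first two. The proof becomes short when one works on the third. It then shows why exactly three classes accompany Strassen's algorithm.

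In characteristic $2$ our proof does not apply, and the Fano plane is no longer an obstruction. We do not know whether an algorithm with seven distinct points exists there. Spiizer's questions about circuits for $2\times2$ matrices with divisions, or with larger fan-in, are not settled by our method.

\appendix

\section{Preliminaries}\label{sec:prelim}

A \emph{product} is a nonzero product of two linear forms. We rescale products freely. The \emph{support} of a quadratic form is the smallest space of linear forms in which it can be written, and its dimension is the \emph{rank}. A sum of $r$ products has rank at most $2r$. Equality holds exactly when the $2r$ factors are independent, and they are then a basis of the support. We write $f\parallel g$ if $f$ is a nonzero multiple of $g$ over $\K$.

\subsection{Coordinates and shadows}

Take new variables and put $X=\spn\{x_1,x_2\}$, $Y=\spn\{y_1,y_2\}$, $M=\spn\{s,t\}$ and $U=X\oplus Y$. The letters $\xi$, $\eta$ always denote elements of $X$, $Y$, and $h,k$ denote elements of $M$. Write $[uh]$ for $u\otimes h$. We identify the linear forms in $(A,B)$ with $U\otimes M$ by
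\[
a_{i1}=[x_is],\qquad a_{i2}=[x_it],\qquad b_{1j}=[y_jt],\qquad b_{2j}=-[y_js].
\]
The forms in $A$ are $X\otimes M$, and the forms in $B$ are $Y\otimes M$. The substitutions in the definition of equivalence are exactly the changes of bases in $X$, $Y$ and $M$. Up to such a change, transposition exchanges $X$ and $Y$.

For $u,v\in U$ let $u\wedge v=[us][vt]-[ut][vs]$. Using another basis of $M$ only rescales $\wedge$. We have $(AB)_{ij}=x_i\wedge y_j$. Let $W$ be the span of these four forms, and call its elements \emph{outputs}. The output $\sum z_{ij}\,x_i\wedge y_j$ has rank $4\rank(z)$. So a nonzero output has rank $4$ or $8$. Those of rank $4$ are the forms $\xi\wedge\eta$, with support $\spn\{\xi,\eta\}\otimes M$.

The \emph{shadow} $\bar f\in\K[x_1,x_2,y_1,y_2,s,t]$ of a polynomial $f(A,B)$ is obtained by replacing each $[uh]$ by $uh$. In other words, we substitute
\begin{equation}\label{eq:rankone}
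A=x\,(s,t),\qquad B=(t,-s)^Ty^T.
\end{equation}
Outputs have shadow $0$, and a linear form is determined by its shadow. Let $F=\K(s,t)$. A nonzero linear form is \emph{simple} if it equals some $[uh]$. This holds if and only if its shadow is reducible, and if and only if its shadow is an $F$-multiple of an element of $U$.

\subsection{A standard fact}

An invertible linear map on $2\times2$ matrices that preserves the determinant has the form $Z\mapsto gZg'$ or $Z\mapsto gZ^Tg'$, with $g,g'$ invertible \cite{Fro97,Die49}. We use this as follows.

\begin{fact}\label{fact:det}
Let $Z$ be a $2\times2$ matrix of independent linear forms, and let $\det Z$ be a linear combination of two products $P,P'$. Then there are $g,g'\in GL_2(\K)$ such that, up to scalars, $P$ is the product of the diagonal entries of $gZg'$ and $P'$ is the product of the other two entries.
\end{fact}

Indeed, the four factors are a basis of the support. So they can be arranged in a matrix that has determinant $\det Z$ and is an invertible linear function of $Z$.

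\subsection{The plane of an algorithm}

\begin{lemma}[Three outputs need six products]\label{lem:six}
No three-dimensional subspace of $W$ lies in the span of five products.
\end{lemma}

\begin{proof}
After changing bases, the subspace is defined by $z_{22}=0$ or by $z_{12}=z_{21}$. In both cases it contains
\[
w=a_{11}b_{11}+a_{12}b_{21},\qquad w'=a_{11}b_{12}+a_{12}b_{22}+b_{11}a_{21}+b_{21}a_{22}.
\]
Write $w'=\sum_{j=1}^4f_jg_j$ in this order, so that $w$ involves only the variables $f_j$. We eliminate $g_1,\dots,g_4$ in turn. Suppose that $g_1,\dots,g_{j-1}$ have been replaced by linear forms in the other variables. The coefficient of $g_j$ in $w'$ is then $f_j$ plus a combination of $f_1,\dots,f_{j-1}$, which is not zero. So some product that is still nonzero has a factor involving $g_j$. Set this factor to zero and solve for $g_j$. The four steps kill four products and leave $w$ unchanged. As $w$ has rank $4$, at least two more products remain.
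\end{proof}

If six products spanned a space containing $W$, five of them would contradict Lemma~\ref{lem:six}. This is Winograd's bound. In particular, the products $P_1,\dots,P_7$ of an algorithm are linearly independent. Let $\Pi$ be their span, so $\dim\Pi/W=3$. No product is an output, so each $P_i$ has a \emph{point} in the plane $\Pj(\Pi/W)$. Let $d$ be the number of distinct points. Two products at the same point are \emph{twins}. Three products at non-collinear points form a \emph{triangle}. Any products that are independent modulo $W$ extend to a triangle.

\begin{lemma}[Points and lines]\label{lem:plane}
A line of $\Pj(\Pi/W)$ carries at most four products, and a point at most two. Twins have the form $[uh][vk]$ and $[uk][vh]$, where $h,k$ is a basis of $M$ and $u,v$ is a basis of some $\spn\{\xi,\eta\}$.
\end{lemma}

\begin{proof}
The span of five products on a line would meet $W$ in dimension at least $3$, against Lemma~\ref{lem:six}. Some combination of two twins is a nonzero output. Its rank is at most $4$, so it is
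\[
\xi\wedge\eta=\det\begin{pmatrix}[\xi s]&[\xi t]\\ [\eta s]&[\eta t]\end{pmatrix}.
\]
Fact~\ref{fact:det} gives the stated form. Each twin determines the other up to a scalar, so there is no third.
\end{proof}

Thus $d\ge4$, and exactly $7-d$ points carry twins.

\section{The Fano plane}\label{sec:fano}

Fix an algorithm. We view the shadows $\bar P_i$ as quadratic forms in $(x,y)$ over $F$. Let $\Omega\subseteq\Pj^3(F)$ be the set of their common zeros. Since outputs have shadow $0$, the shadows of any triangle already define $\Omega$.

\begin{lemma}[Lines of zeros]\label{lem:key}
A line contained in $\Omega$ is either $y=0$ or $x=0$. In the first case $p_A=0$, and in the second $p_B=0$.
\end{lemma}

\begin{proof}
Let the line be spanned by $(x,y)$ and $(x',y')$, with entries in $\K[s,t]$. Let $(A,B)$ be the pair \eqref{eq:rankone} built from $(x,y)$. Let $(A',B')$ be the pair built from $(x',y')$, with $s,t$ replaced everywhere by new variables $s',t'$. Every product has a factor whose shadow vanishes on the whole line. This factor is a linear form over $\K$ that vanishes at $(A,B)$ and at $(A',B')$, hence at their sum. So all products, and with them all outputs, vanish at the sum:
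\[
0=(A+A')(B+B')=AB'+A'B=(st'-ts')\,(x\,y'^T-x'y^T).
\]
Cancel the scalar factor and then put $(s',t')=(s,t)$. We get $xy'^T=x'y^T$ over $F$. If $x,x'$ are independent, then $y=y'=0$. Otherwise we may choose the two spanning vectors so that $x'=0$. Then $y'\neq0$, and $x=0$.

On $y=0$, the form $\bar P_i$ is the shadow of $P_i(A,0)$. This is a product of two linear forms, so it vanishes if its shadow does. The same holds for $x=0$.
\end{proof}

\begin{lemma}[Eight points]\label{lem:eight}
Let $p_A,p_B>0$.
\begin{enumerate}
\item[(a)] Choose one factor from each product of a triangle. The three shadows are independent over $F$.
\item[(b)] At each point of $\Omega$, exactly one factor of each $\bar P_i$ vanishes.
\end{enumerate}
\end{lemma}

\begin{proof}
The common zeros of the three shadows lie in $\Omega$, which contains no line. This proves (a).

For (b), let $n\in F^4$ represent a point of $\Omega$. Let $\Sigma_1$ and $\Sigma_2$ be the subspaces of $\Pi/W$ spanned by the products with one and with two factors vanishing at $n$. Taking the differential of the shadow at $n$ is a $\K$-linear map on $\Pi/W$. It kills $\Sigma_2$. It sends a product of the first kind to a nonzero multiple of its vanishing factor, so by (a) it is injective on $\Sigma_1$. Hence $\Pi/W=\Sigma_1\oplus\Sigma_2$. If both summands were nonzero, all seven products would lie on a point and a line, which carry at most $2+4$. If $\Sigma_1=0$, all fourteen factors would vanish at the nonzero pair \eqref{eq:rankone} built from $n$. But they span all linear forms, because some output has rank $8$. So $\Sigma_2=0$.
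\end{proof}

\begin{proposition}[The configuration]\label{prop:fano}
Let $p_A,p_B>0$. The $d$ points embed in the Fano plane so that three of them are collinear if and only if their images are. Moreover $d\in\{4,5,6\}$.
\end{proposition}

\begin{proof}
Let the real-valued function $\epsilon_i:\Omega\to\{\pm1\}$ record which factor of $\bar P_i$ vanishes. By Lemma~\ref{lem:eight}, the three functions of any triangle give a bijection $\Omega\to\{\pm1\}^3$. Write $\epsilon_S=\prod_{i\in S}\epsilon_i$. It follows that
\begin{equation}\label{eq:orth}
\sum_{n\in\Omega}\epsilon_S(n)=0\quad\text{if $S\neq\emptyset$ and the $P_i$, $i\in S$, are independent modulo $W$.}
\end{equation}

Fix a triangle $P_1,P_2,P_3$. Expand another product $P_l$ in it modulo $W$, and let $T\subseteq\{1,2,3\}$ index the nonzero coefficients. We claim that $\epsilon_l=\pm\epsilon_T$. Choose one factor of $\bar P_i$ for each $i\in T$. On the linear space that these factors cut out, $\bar P_l$ vanishes, so one of its factors does. Hence $\epsilon_l$ is a function of the $\epsilon_i$ with $i\in T$. It is therefore a real combination of the orthogonal functions $\epsilon_S$ with $S\subseteq T$. For $S\neq T$, it is orthogonal to $\epsilon_S$ by \eqref{eq:orth}, applied to $S\cup\{l\}$. This proves the claim.

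So every product is labeled by a nontrivial character of $\{\pm1\}^3$, that is, by a point of the Fano plane. Twins get the same label. By \eqref{eq:orth}, distinct points get distinct labels, and a triangle gets non-collinear labels. If $P_i,P_j,P_l$ lie at three distinct collinear points, the claim for a triangle containing $P_i,P_j$ gives $\epsilon_l=\pm\epsilon_i\epsilon_j$. So the labels are collinear.

Finally, $d=7$ would realize the Fano plane over $\K$. In suitable coordinates the points $(1,1,0)$, $(1,0,1)$, $(0,1,1)$ would then be collinear. Their determinant is $-2\neq0$.
\end{proof}

\section{The three configurations}\label{sec:three}

In this appendix $p_A,p_B>0$.

\subsection{Four points}

\begin{proposition}\label{prop:four}
If $d=4$, the algorithm is equivalent to one in class \textup{(iii)}.
\end{proposition}

\begin{proof}
Three points carry twins, so no three points are collinear (Lemma~\ref{lem:plane}). Choose one product $P_j$ at each point, where $P_4$ has no twin. Scale them so that $P_1+P_2+P_3+P_4\in W$. For $j\le3$ we have $P_j=[u_jh_j][v_jk_j]$. So $\Omega$ is defined by $u_1v_1,u_2v_2,u_3v_3$, and its eight points have coordinates in $\K$. Each factor of $\bar P_4$ vanishes at four of them. These four are not collinear, since a line through three points of $\Omega$ lies in $\Omega$. So they span a plane defined over $\K$, and the factor is simple. Thus $P_4=[u_4h_4][v_4k_4]$ as well.

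Taking shadows gives $\sum_{j\le4}u_jv_j\,h_jk_j=0$. The forms $u_jv_j$ with $j\le3$ are independent, because any two of them vanish on a common line. Hence all $h_jk_j$ are proportional. After changing the basis of $M$ and renaming, we have
\[
P_j=[u_js][v_jt]\quad(j\le4),\qquad \sum_{j\le4}u_jv_j=0,
\]
and the twins are $P_j'=[u_jt][v_js]$ for $j\le3$. The four outputs $P_j-P_j'=u_j\wedge v_j$ and $\sum_jP_j=\frac12\sum_ju_j\wedge v_j$ are independent. So the $u_j\wedge v_j$ with $j\le4$ are a basis of $W$.

Each of them has rank $4$, so $\spn\{u_j,v_j\}=\spn\{\xi_j,\eta_j\}$, where the $\xi_j\otimes\eta_j$ are a basis of $X\otimes Y$. Write $u_jv_j=a_j\xi_j^2+b_j\xi_j\eta_j+c_j\eta_j^2$. The mixed terms of $\sum u_jv_j=0$ give $b_j=0$. Since $u_j,v_j$ are independent, $a_jc_j\neq0$. After rescaling $\xi_j$ and $\eta_j$,
\[
P_j=[(\xi_j-\eta_j)s]\,[(\xi_j+\eta_j)t].
\]
This is the product in (iii) for the coordinate vectors $x,y$ of $\xi_j,\eta_j$. The twin has $-\eta_j$ in place of $\eta_j$. The pure parts satisfy the same linear relations as the forms $\xi_j^2-\eta_j^2=u_jv_j$. So they occupy four points, and $p=3$. The $\xi_j$ span $X$ and the $\eta_j$ span $Y$, so $p_A,p_B\ge2$.
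\end{proof}

\subsection{Lines with four products}

\begin{lemma}\label{lem:line}
Suppose that a line carries twins $P_1,P_2$ and products $P_3,P_4$ at two further points. Then the outputs in their span form a space $\xi\wedge Y$ or $X\wedge\eta$. In the first case there are bases $\eta_1,\eta_2$ of $Y$ and $h,k$ of $M$, and $c\in\K$, such that after rescaling, with $v=c\xi+\eta_1-\eta_2$,
\[
P_1=[\xi h][vk],\qquad P_2=[\xi k][vh],\qquad P_3+P_4=\det Z,\qquad
Z=\begin{pmatrix}[\xi h]&[\xi k]\\ [\eta_1h]&[(\eta_2-c\xi)k]\end{pmatrix}.
\]
In the second case the same holds with $X$ and $Y$ exchanged.
\end{lemma}

\begin{proof}
Write $P_1=[uh][vk]$ and $P_2=[uk][vh]$, so that $w=P_1-P_2$ is an output $\xi\wedge\eta$. Scale $P_3,P_4$ so that $w'=P_1+P_3+P_4$ is an output. Then $w,w'$ are a basis of the outputs in the span. Both $w'$ and $w'-w=P_2+P_3+P_4$ have rank at most $6$, hence rank $4$. Two matrices of rank one whose difference has rank one share their row space or their column space. So, up to transposition, $w'\in\xi\wedge Y$. Write $w'=[\xi h][\eta_1k]-[\xi k][\eta_1h]$, where $\eta_1$ and $\eta$ are independent.

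If neither $u$ nor $v$ were a multiple of $\xi$, then $[uh]$ and $[vk]$ would be independent modulo the support of $w'$. Then $P_3+P_4=w'-P_1$ would have rank $6$. So we may assume $u=\xi$. Rescale $\eta$ so that $v=c\xi+\eta$, and put $\eta_2=\eta_1-\eta$. Then $w'-P_1=\det Z$.
\end{proof}

\subsection{Five points}

\begin{proposition}\label{prop:five}
If $d=5$, the algorithm is equivalent to some $R_I$. Moreover $R_I$ and $R_J$ are equivalent exactly when $J\in\{I,I^{-1}\}$.
\end{proposition}

\begin{proof}
Any five points of the Fano plane form two lines through a common point. By Lemma~\ref{lem:plane}, the common point carries a single product $Q$, and each line carries one pair of twins. The spans of the products on the two lines meet in $\K Q$, which contains no nonzero output. But $\xi\wedge Y$ and $X\wedge\eta$ share the output $\xi\wedge\eta$. So up to transposition, Lemma~\ref{lem:line} gives $\xi\wedge Y$ and $\tilde\xi\wedge Y$, with $\xi,\tilde\xi$ independent. The factors of $Q$ lie in $(\K\xi+Y)\otimes M$ and in $(\K\tilde\xi+Y)\otimes M$, hence in $Y\otimes M$.

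Consider the first line. By Fact~\ref{fact:det}, $Q=(e^TZf)(e'^TZf')$ for bases $e,e'$ and $f,f'$ of $\K^2$. The other product without a twin is $(e^TZf')(e'^TZf)$. The component of $e^TZf$ in $X\otimes M$ is
\[
e_1f_1[\xi h]+(e_1-ce_2)f_2[\xi k].
\]
It must vanish, and likewise for $e',f'$. If $c=0$, this forces $e_1=e_1'=0$, which is impossible. So $c\neq0$. Up to order and scalars, $e=(0,1)$, $f=(1,0)$, $e'=(c,1)$ and $f'=(0,1)$. Rename $c\xi,\eta_1,-\eta_2$ as $\xi,\eta,\eta'$. The four products on the line are then
\begin{equation}\label{eq:five}
[\xi h][(\xi+\eta+\eta')k],\quad [(\xi+\eta+\eta')h][\xi k],\quad [(\xi+\eta)h][(\xi+\eta')k],\quad Q=[\eta h][\eta'k].
\end{equation}
This list is symmetric under exchanging $(\eta,h)$ and $(\eta',k)$. The second line has the same $Q$. So it carries the same list, with $(\xi,\eta,\eta')$ replaced by $(\tilde\xi,\lambda\eta,\mu\eta')$ for some $\lambda,\mu\neq0$. Dividing this triple by $\mu$, we may take it to be $(\tilde\xi,I\eta,\eta')$. In the bases $(x_1,x_2)=(\xi,\tilde\xi)$, $(y_1,y_2)=(\eta',\eta)$ and $(s,t)=(h,k)$, the seven products are those of $R_I$. Conversely, the span of \eqref{eq:five} contains $\xi\wedge Y$, so every $R_I$ is an algorithm.

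Exchanging the two lines replaces $I$ by $I^{-1}$. An equivalence from $R_I$ to $R_J$ involves no transposition, since $p_A\neq p_B$. It preserves $Q$ and permutes the pairs of twins. So it induces a map of $\Pj(Y)$ that preserves $\{y_1,y_2\}$ and sends $\{y_1+y_2,y_1+Iy_2\}$ to $\{y_1+y_2,y_1+Jy_2\}$. Comparing cross-ratios gives $J\in\{I,I^{-1}\}$.
\end{proof}

\subsection{Six points}

\begin{proposition}\label{prop:six}
If $d=6$, the algorithm is equivalent to $\mathcal M$.
\end{proposition}

\begin{proof}
Six points of the Fano plane form a complete quadrilateral. Number the products so that $P_1,P_2$ are the twins and the four lines carry the index sets $\{1,2,3,4\}$, $\{1,2,5,6\}$, $\{3,5,7\}$ and $\{4,6,7\}$.

\emph{Step 1: the lines through the twins.} Their two spaces of outputs are different, and both contain $P_1-P_2$. So they are $\xi\wedge Y$ and $X\wedge\eta$. By Lemma~\ref{lem:line}, $P_1$ has a factor in $\xi\otimes M$ and a factor in $\eta\otimes M$. Hence $c=0$ on both lines, $P_1=[\xi h][\eta k]$ and $P_2=[\xi k][\eta h]$. The two matrices of the lemma may be taken to be
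\[
Z=\begin{pmatrix}[\xi h]&[\xi k]\\ [\eta_1h]&[\eta_2k]\end{pmatrix},\qquad
Z'=\begin{pmatrix}[\eta h]&[\eta k]\\ [\xi_1h]&[\xi_2k]\end{pmatrix},\qquad
\xi\parallel\xi_1-\xi_2,\quad \eta\parallel\eta_1-\eta_2.
\]
We remain free to rescale their rows. By Lemma~\ref{lem:eight}(a), no product other than the twins has a factor in $\xi\otimes M$ or in $\eta\otimes M$. So Fact~\ref{fact:det} gives $g,g'\in GL_2(\K)$ and scalars $e\neq e'$ and $f\neq f'$ with
\begin{align*}
Zg&=\begin{pmatrix}\alpha&\alpha'\\ \beta&\beta'\end{pmatrix},&
P_3&=(\beta+e\alpha)(\beta'+e'\alpha'),& P_4&=(\beta+e'\alpha)(\beta'+e\alpha'),\\
Z'g'&=\begin{pmatrix}\delta&\delta'\\ \gamma&\gamma'\end{pmatrix},&
P_5&=(\gamma+f\delta)(\gamma'+f'\delta'),& P_6&=(\gamma+f'\delta)(\gamma'+f\delta').
\end{align*}
Here $\alpha,\alpha',\gamma,\gamma'$ are a basis of the forms in $A$, and $\beta,\beta',\delta,\delta'$ of the forms in $B$.

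\emph{Step 2: the pure part of $P_7$.} Modulo $W$, the product $P_7$ is a combination of $P_3$ and $P_5$ with nonzero coefficients. So $P_7(A,0)$ is such a combination of $ee'\alpha\alpha'$ and $\gamma\gamma'$. Its rank is at most $2$, so $ee'=0$. Likewise $ff'=0$. Exchanging columns of $g$ and of $g'$, and rescaling $\xi$ and $\eta$, we reach
\[
P_3=(\beta+\alpha)\beta',\qquad P_4=\beta(\beta'+\alpha'),\qquad P_5=(\gamma+\delta)\gamma',\qquad P_6=\gamma(\gamma'+\delta').
\]
The pure part of $P_7$ consists of nonzero multiples of $\gamma\gamma'$ and $\beta\beta'$. So $P_7$ is $(\gamma+r\beta)(\gamma'+r'\beta')$ or $(\gamma+r\beta')(\gamma'+r'\beta)$, with $rr'\neq0$. Since pure parts must cancel, the last two lines give the outputs $w=P_7-P_5-rr'P_3$ and $w'=P_7-P_6-rr'P_4$. For the second form of $P_7$, the output $w=r'\gamma\beta+\gamma'(r\beta'-\delta)-rr'\alpha\beta'$ would have rank $6$. So $P_7$ has the first form. Rescaling $Z$ makes $r=1$, and then
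\[
w=r'(\gamma-\alpha)\beta'+\gamma'(\beta-\delta),\qquad w'=\gamma(r'\beta'-\delta')+(\gamma'-r'\alpha')\beta.
\]

\emph{Step 3: solving.} In the support of an output of rank $4$, every nonzero form in $A$ alone or in $B$ alone is simple. So $\beta,\beta',\gamma,\gamma'$ and $\gamma-\alpha$ are simple. The first four show that each of $g,g'$ is diagonal or antidiagonal. The last shows that they are of the same kind. Exchanging $(h,\xi_1,\eta_1)$ with $(k,\xi_2,\eta_2)$ if needed, both are diagonal. Absorb their first entries into $Z$ and $Z'$. Their second entries only rescale the products and $r'$. So we may take $g$ and $g'$ to be the identity, and
\[
w=r'[(\xi_1-\xi)h][\eta_2k]+[\xi_2k][(\eta_1-\eta)h].
\]
The support of $w$ shows that $\xi_1-\xi\parallel\xi_2$ and $\eta_1-\eta\parallel\eta_2$. So $\xi=\xi_1-\xi_2$ and $\eta=\eta_1-\eta_2$. Then $\bar w=0$ gives $r'=-1$. All seven products are now determined by the three bases:
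\begin{gather*}
[\xi h][\eta k],\qquad[\eta h][\xi k],\qquad[(\eta_1+\xi)h][\eta_2k],\qquad[\eta_1h][(\eta_2+\xi)k],\\
[(\xi_1+\eta)h][\xi_2k],\qquad[\xi_1h][(\xi_2+\eta)k],\qquad[(\xi_1+\eta_1)h][(\xi_2-\eta_2)k].
\end{gather*}
For $(\xi_1,\xi_2)=(x_2,x_2-x_1)$, $(\eta_1,\eta_2)=(y_1-y_2,y_1)$ and $(h,k)=(s,t)$, this is the list $\mathcal M$ up to signs.
\end{proof}

\section{Strassen's algorithm}\label{sec:strassen}

It remains to treat $p_A=0$ or $p_B=0$. We begin with de Groote's theorem.

\begin{proposition}[Bilinear algorithms]\label{prop:bilinear}
Let $p=0$. Then there are spanning triples $\xi_j\in X$, $\eta_j\in Y$ and $h_j\in M$, each with sum zero, such that the products are
\[
[\xi_jh_i][\eta_jh_l]\quad\text{for }\{i,j,l\}=\{1,2,3\},\qquad
P_7=\bigl([\xi_1h_2]-[\xi_2h_1]\bigr)\bigl([\eta_1h_2]-[\eta_2h_1]\bigr).
\]
So all bilinear algorithms are equivalent to each other, and hence to Strassen's.
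\end{proposition}

\begin{proof}
Write $P_i=\alpha_i\beta_i$ with $\alpha_i\in X\otimes M$ and $\beta_i\in Y\otimes M$. We use two observations.
\begin{enumerate}
\item[(1)] If $P_i,P_j$ have distinct points, then $\bar\alpha_i,\bar\alpha_j$ are independent over $F$, and so are $\bar\beta_i,\bar\beta_j$. Indeed, let $P_l$ complete a triangle. If $\bar\alpha_i,\bar\alpha_j$ were dependent, the line $\bar\alpha_i=\bar\beta_l=0$ would lie in $\Omega$, against Lemma~\ref{lem:key}.
\item[(2)] There are no $h,k$ and linear maps $\xi(z),\eta(z)$ of $z\in\K^2$ such that every $\bar P_i$ is a multiple of some $\xi(z)\eta(z)hk$. Otherwise every product would be $[\xi(z)h][\eta(z)k]$ or $[\xi(z)k][\eta(z)h]$, and these span at most $3+3$ dimensions.
\end{enumerate}
Let $\Delta$ be the determinant of a shadow, viewed as a bilinear form in $(x,y)$. This is an $F$-valued quadratic form on $\Pi/W$. It vanishes at the $d$ points. By (1), it vanishes nowhere else on the line through two of them. So no three of the points are collinear.

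\emph{Step 1: $d=4$.} Suppose that $d\ge5$. Five of the points lie on a unique conic, which is smooth, and $\Delta$ is a nonzero $F$-multiple of its equation. So the conic contains all $d$ points. Parametrize it by a quadratic map of $z\in\K^2$, and let $P_i$ lie at $z_i$. The shadow at $z$ has rank one in $(x,y)$. By unique factorization it is $a(z)b(z)$, with $a$ linear in $x$ and $b$ linear in $y$, and with coefficients in $\K[z,s,t]$. By (1) both factors involve $z$, so both are linear in $z$.

We may assume that both are linear in $(s,t)$ too. For suppose that $b$ does not involve $s,t$. Then $\bar\beta_i=b(z_i)k_i$ and $a(z_i)\parallel\bar\alpha_ik_i$ for some $k_i\in M$. Each $k_i$ divides the determinant of $a$ as a bilinear form in $(z,x)$. This is a quartic in $s,t$, and it is nonzero by (1). So two of the five points have proportional $k_i$. This $k_i$ then divides $a$, and we move it to $b$.

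So $a(z)$ and $b(z)$ are the shadows of linear forms $\alpha(z)$ and $\beta(z)$. The products $\alpha(z)\beta(z)$ span at most three dimensions. So at least four $P_i$ are not multiples of $\alpha(z_i)\beta(z_i)$, although the shadows are proportional. By unique factorization this requires $\alpha(z_i)=[\xi h]$, $\beta(z_i)=[\eta k]$ and $P_i\parallel[\xi k][\eta h]$. In particular these four products lie at distinct points. Being simple is a quadratic condition on $z$, so all $\alpha(z)$ and $\beta(z)$ are simple. A pencil of simple tensors has a fixed first or a fixed second component, and (1) excludes the first. Thus $\alpha(z)=[\xi(z)h]$ and $\beta(z)=[\eta(z)k]$, against (2).

\emph{Step 2: the normal form.} There are three pairs of twins and a single product $P_7$. By Lemma~\ref{lem:plane}, the pairs have shadows $\xi_j\eta_j\sigma_j$, where $\sigma_j\neq0$ is quadratic in $s,t$. By (1) the $\xi_j$ are pairwise independent, and so are the $\eta_j$. We scale so that
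\[
\xi_1+\xi_2+\xi_3=0,\qquad\eta_1+\eta_2+\eta_3=0,\qquad\bar P_7=\sum_j\xi_j\eta_j\sigma_j.
\]
Then $0=\Delta(P_7)=\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3$. Let $\tau$ be the least common multiple of the $\sigma_j$, and let $h_j=\tau/\sigma_j$, of degree $e$. The $h_j$ have sum zero and no common factor, so they are pairwise coprime. They divide $\tau$, so $3e\le e+2$.

If $e=0$, then $\bar P_7$ is $\tau$ times a form of rank one whose matrix in the bases $\xi_1,\xi_2$ and $\eta_1,\eta_2$ is symmetric. The same is true of the other shadows, against (2). So $e=1$ and $\tau\parallel h_1h_2h_3$. Hence $\sigma_j\parallel h_ih_l$, which gives the six twins. Also
\[
\bar P_7\parallel\xi_1\eta_1h_2h_3+\xi_2\eta_2h_1h_3+\xi_3\eta_3h_1h_2=-(\xi_1h_2-\xi_2h_1)(\eta_1h_2-\eta_2h_1).
\]
Both factors are irreducible, so they determine $P_7$.
\end{proof}

\begin{proposition}\label{prop:onesided}
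If $p_A=0$ or $p_B=0$, then $p=0$, and the algorithm is equivalent to Strassen's.
\end{proposition}

\begin{proof}
By transposition let $p_A=0$. Then $P_i=(\alpha_i+\delta_i)\beta_i$, with $\alpha_i$ in $A$ and $\beta_i,\delta_i$ in $B$. An output $\sum c_iP_i$ equals $\sum c_i\alpha_i\beta_i$, and has $\sum c_i\beta_i\delta_i=0$. So the $\alpha_i\beta_i$ form an algorithm as in Proposition~\ref{prop:bilinear}. Since they are independent, every relation among them modulo $W$ arises in this way, and is a relation among the $\beta_i\delta_i$.

For the $j$-th pair of twins, the two forms $\beta\delta$ are therefore proportional. One is divisible by $[\eta_jh_i]$ and the other by $[\eta_jh_l]$. So both are multiples of $[\eta_jh_i][\eta_jh_l]$. The relation among the four points now reads
\[
\beta_7\delta_7=c_1[\eta_1h_2][\eta_1h_3]+c_2[\eta_2h_1][\eta_2h_3]+c_3[\eta_3h_1][\eta_3h_2],
\]
where $c_j=0$ only if the $j$-th pair is bilinear. Modulo $\beta_7=[\eta_1h_2]-[\eta_2h_1]$ we have $[\eta_ih_j]\equiv[\eta_jh_i]$, and the three forms $z_{ij}=[\eta_ih_j]$ with $i<j$ are independent. So $c_1z_{12}z_{13}+c_2z_{12}z_{23}+c_3z_{13}z_{23}=0$ forces all $c_j$ to vanish. Hence all $\delta_i=0$.
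\end{proof}

Propositions~\ref{prop:fano}, \ref{prop:four}, \ref{prop:five}, \ref{prop:six} and~\ref{prop:onesided} place every algorithm in one of the classes (i) to (iv). The values of $p,p_A,p_B$ for $\mathcal M$ and $R_I$ are read off from their products. Equivalence preserves $p$ and $\{p_A,p_B\}$, so the classes are disjoint.

\section{No nested products}\label{sec:nest}

By the classification, every algorithm has a \emph{splitting} $U\otimes M=E^+\oplus E^-$ such that each product has one factor in each summand. In class (i) we take the summands $X\otimes M$ and $Y\otimes M$, in either order. In the other classes we take $U\otimes h$ and $U\otimes k$, for the basis $h,k$ found in Appendix~\ref{sec:three}.

\begin{lemma}\label{lem:rigid}
Let $AB=\sum_i\Lambda_i\ell_im_i$ be an algorithm, with $\ell_i\in E^+$ and $m_i\in E^-$. Let $\nu_1,\dots,\nu_7\in E^+$ satisfy $\nu_1=0$ and $\sum_i\Lambda_i\ell_i\nu_i=0$. Then all $\nu_i=0$.
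\end{lemma}

\begin{proof}
The products $\ell_i(m_i+\nu_i)$ form a second algorithm. It suffices to show that it has the same splitting. If the first algorithm is in class (i), the second has $p_A=0$ or $p_B=0$. So it is in class (i) by Proposition~\ref{prop:onesided}. Otherwise all $\ell_i$ are simple. Then the second algorithm is not in class (i), where $P_7$ has no simple factor. So its splitting is determined by any one of its products, and its first product is $\ell_1m_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with the usual homogenization \cite{Str73}. Order the product gates topologically. Let $c_i,c_i'$ be the constant terms of $u_i,w_i$, and put $N_i=(u_i-c_i)(w_i-c_i')$. Then $q_i-N_i$ is a constant plus a combination of $u_i$ and $w_i$. By induction, every gate computes an affine function plus a combination of the $N_j$ formed so far. The $N_j$ have no terms of degree below two. So there are scalars $\mu_{ij},\mu'_{ij}$ and matrices $\Lambda_i$ with
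\[
u_i=c_i+\ell_i+\sum_{j<i}\mu_{ij}N_j,\qquad w_i=c_i'+m_i+\sum_{j<i}\mu'_{ij}N_j,\qquad AB=\sum_i\Lambda_iN_i.
\]
In degree two, $AB=\sum_i\Lambda_i\ell_im_i$. So the $\ell_im_i$ form an algorithm, and (a) follows.

For (b), order the inputs of each gate so that $\ell_i\in E^+$ and $m_i\in E^-$. In degree three,
\[
\sum_i\Lambda_i(\ell_iH_i'+m_iH_i)=0,\qquad H_i=\sum_{j<i}\mu_{ij}\ell_jm_j,\qquad H_i'=\sum_{j<i}\mu'_{ij}\ell_jm_j.
\]
Use bases of $E^+$ and $E^-$ as the variables. The terms of degree $2$ in $E^+$ give $\sum_i\Lambda_i\ell_iH_i'=0$. Assign arbitrary values to the variables of $E^-$. This turns $H_i'$ into a form $\nu_i\in E^+$, and $\nu_1=0$ since $H_1'$ is an empty sum. By Lemma~\ref{lem:rigid}, all $\nu_i=0$. So all $H_i'=0$, and by symmetry all $H_i=0$. The products $\ell_jm_j$ are independent, so all $\mu_{ij}$ and $\mu'_{ij}$ vanish. Hence $u_i$ and $w_i$ are affine, and $N_i=\ell_im_i=q_i-q_i^{[\le1]}$. If $p=0$, one of $\ell_i,m_i$ is a form in $A$ and the other a form in $B$.
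\end{proof}

\section{Unbounded fan-in}\label{sec:spare}

The first two paragraphs of the proof follow \cite[Lemma~E.13]{Spi26}. The third replaces the rest of that argument.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Take a circuit with $m=C_\infty(\phi)$ product gates $q_1,\dots,q_m$, in topological order, and suppose that $m\le K+1$. By minimality, each $q_i$ is nonzero and has at least two nonconstant inputs. Modulo affine functions, every gate lies in the span $V$ of the $q_i$, and $W\subseteq V$. No $q_i$ lies in $W$ modulo affine functions, because it would have degree $2$ and its leading form would be a product in $W$. So $V=W\oplus\spn\{q_1\}$. Rescale the polynomials $q_i$ so that, modulo affine functions, the differences $q_i-q_1$ lie in $W$. They then span $W$.

Let $D=\deg q_1$. If $D=2$, every $q_i$ is a product of two affine functions, and their leading forms show that $C_2(\phi)\le m$. Suppose that $D\ge3$. All $q_i$ have the same leading form $L$. It is a product of linear forms, since the inputs of $q_1$ are affine. An input of $q_i$ has degree less than $D$, so it lies in $W$ modulo affine functions. Its leading form divides $L$, so it cannot have degree $2$. Thus every $q_i$ is a product of $D$ affine functions.

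Choose $j$ such that $q_j-q_1$ has degree $2$, and let $a$ be any of the $D$ affine factors of $q_1$. Then $a$ does not divide $q_j$, since the leading form of $q_j-q_1$ is not a product. So on the hyperplane $a=0$, the polynomial $q_j$ is nonzero and has degree at most $2$. At least $D-2$ of its factors are therefore constant there, that is, their linear parts are proportional to that of $a$. So every linear factor of $L$ has multiplicity at least $D-2$, and there are at most $D/(D-2)\le3$ distinct ones. All $q_i$ are polynomials in these linear forms, and hence so are all elements of $W$. This contradicts the existence of a form of rank at least $4$.
\end{proof}

\end{document}
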